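# SHARP LAST-ITERATE RATES FOR A PROXIMAL SP-ITERATION WITH MULTIVALUED NONEXPANSIVE MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a quantitative form of the convergence theorem of Aggarwal et al. for the proximal SP-iteration. We assume that some minimizer of the convex function is a common endpoint of the mappings, that the relaxation parameters stay in a compact subset of $(0,1)$, and that the proximal parameters are bounded away from zero. If points are selected by Nadler's rule and the parameters vary by at most $\delta$ per step, the fixed point residuals at step $n$ are $O((\delta+1/n)^{1/4})$. In dimension $d$, with farthest point selection and bounded proximal parameters, they are $O(n^{-\gamma_d})$ with $\gamma_d\ge 2^{-O(d)}$, however the parameters vary. Both selection rules are automatic for single-valued mappings. Examples with three linear mappings show that the first bound has the right order in $n$ and $\delta$, and that the best exponent in the second does decay exponentially in $d$.

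*2010 Mathematics Subject Classification:* 47H09, 47H10, 47J25.
*Keywords:* Proximal point algorithm, SP-iteration, multivalued mapping, last-iterate rate.

## 1. Introduction

Let $f$ be a proper, convex and lower semicontinuous function on a real Hilbert space $H$. A classical way to minimize $f$ is the proximal point algorithm of Martinet [15] and Rockafellar [21],
$$x_{n+1}=J_{\lambda_n}x_n,\qquad J_\lambda x=\operatorname*{arg\,min}_{y\in H}\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\}.$$
If $f$ has a minimizer and $\sum\lambda_n=\infty$, the iterates converge weakly. Güler [9] obtained rates for the function values and showed that norm convergence can fail.

Several authors have combined this algorithm with fixed point iterations for multivalued mappings; see [4, 14]. Aggarwal, Uddin, Pakkaranang, Wairojjana and Cholamjiak [1] used the SP-iteration of Phuengrattana and Suantai [19]. One step of their method is
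$$x\mapsto w=J_\lambda x\mapsto z\in(1-\gamma)w+\gamma T_1w\mapsto y\in(1-\beta)z+\beta T_2z\mapsto x^+\in(1-\alpha)y+\alpha T_3y,$$
where the parameters may change at each step. Their main result [1, Theorem 3.2] is weak convergence to a minimizer of $f$ that is fixed by all three nonexpansive mappings. It gives no bound on the error after $n$ steps.

For single-valued mappings, weak convergence of such variable compositions is covered by Combettes and Yamada [5]. Rates are known under regularity assumptions on the problem [3, 11], and for the Mann iteration of one mapping with arbitrary parameters [6]. The closest results to ours concern cyclic projections onto convex sets. There Reich and Zalas [20, Theorem 3.2] proved that the steps are $o(n^{-1/2})$ and the distances to the sets are $o(n^{-1/4})$; see also Evron et al. [8]. That argument uses the fact that one fixed operator is iterated, so that the steps decrease. This fact is unavailable when the parameters or the selections change.

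In this paper we bound the errors at the last iterate, for any number $m$ of mappings. We assume a common endpoint that minimizes $f$, and the parameter bounds (3.2) below.

* In any Hilbert space, under Nadler's selection rule, the residuals are $O((\delta+1/n)^{1/4})$, where $\delta$ bounds the recent variation of the parameters (Theorem 3.2).
* In dimension $d$, under farthest point selection and with $\{\lambda_n\}$ bounded, there is a polynomial rate with exponent $2^{-O(d)}$. No condition on the variation of the parameters is needed, and no regularity of the problem (Theorem 3.5).
* No admissible parameter sequence has a worst-case rate better than $n^{-1/4}$ (Theorem 3.6). For $m=3$ the term $\delta^{1/4}$ cannot be improved, and the best exponent in dimension $d$ is $2^{-\Theta(d)}$ (Theorems 3.8 and 3.9).

In particular, the hypotheses of the weak convergence theorem alone give no dimension-free rate, even for linear isometries. The lower bounds concern general nonexpansive mappings and make no claim about metric projections.

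## 2. Preliminaries

Let $C\subset H$ be nonempty, closed and convex. Let $K(C)$ be the family of nonempty compact subsets of $C$, with the Pompeiu–Hausdorff metric $\mathcal H$. A mapping $T:C\to K(C)$ is *nonexpansive* if $\mathcal H(Tx,Ty)\le\|x-y\|$. A point $p$ is a *fixed point* of $T$ if $p\in Tp$, and an *endpoint* if $Tp=\{p\}$. Note that $\mathcal H(\{x\},Tx)=\max_{u\in Tx}\|u-x\|$.

A proper, convex and lower semicontinuous function $f$ on $C$ is extended by $+\infty$ outside $C$. Then $J_\lambda:H\to C$ is nonexpansive, and its fixed points are the minimizers of $f$.

**Lemma 2.1.** ([2]) *For $x,y\in H$ and $\lambda,\mu>0$,*
$$\|J_\lambda x-y\|^2+\|x-J_\lambda x\|^2+2\lambda\big(f(J_\lambda x)-f(y)\big)\le\|x-y\|^2,\tag{2.1}$$
$$\|J_\mu x-J_\lambda x\|\le|1-\mu/\lambda|\,\|x-J_\lambda x\|.\tag{2.2}$$

Inequality (2.2) follows from the identity $J_\lambda x=J_\mu\big(J_\lambda x+\frac\mu\lambda(x-J_\lambda x)\big)$.

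**Lemma 2.2.** ([17]) *Let $S\subset H$ be nonempty. If $\lim_n\|x_n-p\|$ exists for every $p\in S$ and every weak cluster point of $\{x_n\}$ lies in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Lemma 2.3.** ([13]) *Let $T:C\to K(C)$ be nonexpansive. If $z_n\in C$, $z_n\rightharpoonup q$, $u_n\in Tz_n$ and $u_n-z_n\to0$, then $q\in Tq$.*

## 3. Main results

Let $T_1,\dots,T_m:C\to K(C)$ be nonexpansive and let $f$ be as above. Starting from $x_1\in C$, define
$$
\begin{cases}
z_{0,n}=w_n=J_{\lambda_n}x_n,\\
z_{i,n}=(1-\alpha_{i,n})z_{i-1,n}+\alpha_{i,n}u_{i,n},\quad u_{i,n}\in T_iz_{i-1,n}\quad(1\le i\le m),\\
x_{n+1}=z_{m,n}.
\end{cases}\tag{3.1}
$$
For $m=3$ this is the iteration of [1]. Throughout we assume
$$0<a\le\alpha_{i,n}\le b<1,\qquad \lambda_n\ge\lambda>0.\tag{3.2}$$
Let $\mathcal F$ be the set of minimizers of $f$ that are fixed points of every $T_i$. Let $\mathcal E\subset\mathcal F$ consist of those that are endpoints of every $T_i$. We assume $\mathcal E\ne\emptyset$, fix $p\in\mathcal E$, and put
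$$R=\|x_1-p\|,\qquad \kappa=\Big(\frac{m+1}{a(1-b)}\Big)^{1/2}.$$

The bound $b<1$ and the condition $\mathcal F=\mathcal E$ are not stated in [1, Theorem 3.2], but its proof uses both, and neither can simply be omitted. To see this, take $m=3$, $C=[-1,1]$, $f=0$ and $x_1=1$. The iterates diverge for $T_ix=-x$ and $\alpha_{i,n}=1-4^{-n}$. They also diverge for $T_ix=C$, $\alpha_{i,n}=1/2$ and $u_{i,n}=(-1)^n$.

We estimate three errors:
$$s_n=\|x_{n+1}-x_n\|,\qquad \varphi_n=\lambda_n\big(f(w_n)-\min f\big),\qquad r_n=\max_i\operatorname{dist}(w_n,T_iw_n).$$
We also write
$$\Delta_n=\|x_n-p\|^2-\|x_{n+1}-p\|^2,\qquad \rho_n=\|w_n-x_n\|+\sum_{i=1}^m\|u_{i,n}-z_{i-1,n}\|.$$

**Lemma 3.1.** *For every choice of the points $u_{i,n}$, the following hold.*

(i) $\rho_n^2\le\kappa^2\Delta_n$ *and* $\sum_n\Delta_n\le R^2$.

(ii) $s_n\le\rho_n$, $\ r_n\le2\rho_n$ *and* $2\varphi_n\le\Delta_n\le2Rs_n$.

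(iii) *Every weak cluster point of $\{x_n\}$ lies in $\mathcal F$. If $\mathcal F=\mathcal E$, then $\{x_n\}$ converges weakly to a point of $\mathcal F$.*

*Proof.* Since $T_ip=\{p\}$, we have $\|u_{i,n}-p\|\le\|z_{i-1,n}-p\|$. Hence
$$\|z_{i,n}-p\|^2\le\|z_{i-1,n}-p\|^2-\alpha_{i,n}(1-\alpha_{i,n})\|u_{i,n}-z_{i-1,n}\|^2.$$
Adding these inequalities and (2.1) gives
$$\Delta_n\ge2\varphi_n+\|w_n-x_n\|^2+a(1-b)\sum_i\|u_{i,n}-z_{i-1,n}\|^2.$$
This yields $2\varphi_n\le\Delta_n$, and (i) follows by the Cauchy–Schwarz inequality and telescoping. As $\|x_n-p\|\le R$ for all $n$, we get $\Delta_n\le2Rs_n$. Clearly $s_n\le\rho_n$, and
$$\operatorname{dist}(w_n,T_iw_n)\le\|u_{i,n}-z_{i-1,n}\|+2\|w_n-z_{i-1,n}\|\le2\rho_n.$$
This proves (ii).

By (i) and (ii), $\rho_n\to0$ and $f(w_n)\to\min f$. Lemma 2.3 and the weak lower semicontinuity of $f$ place every weak cluster point in $\mathcal F$. Since $p\in\mathcal E$ was arbitrary, Lemma 2.2 completes the proof. □

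Part (iii) is the theorem of [1] with its implicit hypotheses restored. To obtain rates we use one of two known selection rules:
$$\|u_{i,n+1}-u_{i,n}\|\le\|z_{i-1,n+1}-z_{i-1,n}\|,\tag{N}$$
$$\|u_{i,n}-z_{i-1,n}\|=\mathcal H(\{z_{i-1,n}\},T_iz_{i-1,n}).\tag{F}$$
Rule (N) goes back to Nadler [16] and was used for such iterations by Song and Wang [22]. It holds if $u_{i,n+1}$ is a point of $T_iz_{i-1,n+1}$ nearest to $u_{i,n}$. Rule (F) selects a farthest point, as in Panyanak [18]. Each rule can always be followed, and both are automatic for single-valued mappings.

Some rule is needed. Take $C=[0,1]$, $f=0$, $x_1=1$ and $T_ix=[0,(1-\varepsilon)x]$, so that $\mathcal F=\mathcal E=\{0\}$. Choose the largest available points before step $n$, and choose $0$ at step $n$. For small $\varepsilon$ this gives $s_n\ge a/2$.

We measure the variation of the parameters by
$$\delta_k=\max\Big\{\Big|1-\frac{\lambda_{k+1}}{\lambda_k}\Big|,\ \max_i|\alpha_{i,k+1}-\alpha_{i,k}|\Big\},\qquad \eta_n=\frac1n+\max_{n/2<k<n}\delta_k,$$
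where an empty maximum is $0$. When $\delta_k\equiv0$, the following proof reduces to the argument of [20].

**Theorem 3.2.** *Let $\{x_n\}$ be generated by (3.1) under (3.2) and rule* (N)*, with $p\in\mathcal E$. Put $R_n=(\sum_{k>n/2}\Delta_k)^{1/2}$, so that $R_n\le R$ and $R_n\to0$. Then, for every $n\ge1$,*
$$s_n\le3\kappa R_n\,\eta_n^{1/2},\qquad \varphi_n\le3\kappa RR_n\,\eta_n^{1/2},\qquad r_n\le5\kappa^{3/2}(RR_n)^{1/2}\,\eta_n^{1/4}.$$
*If $\mathcal F=\mathcal E$, then $\{x_n\}$ also converges weakly to a point of $\mathcal F$.*

*Proof.* By (2.2) and the nonexpansiveness of $J_{\lambda_{k+1}}$,
$$\|w_{k+1}-w_k\|\le s_k+\delta_k\|w_k-x_k\|.$$
For $1\le i\le m$ we have
$$
\begin{aligned}
z_{i,k+1}-z_{i,k}={}&(1-\alpha_{i,k+1})(z_{i-1,k+1}-z_{i-1,k})+\alpha_{i,k+1}(u_{i,k+1}-u_{i,k})\\
&+(\alpha_{i,k+1}-\alpha_{i,k})(u_{i,k}-z_{i-1,k}).
\end{aligned}
$$
Rule (N) therefore gives
$$\|z_{i,k+1}-z_{i,k}\|\le\|z_{i-1,k+1}-z_{i-1,k}\|+\delta_k\|u_{i,k}-z_{i-1,k}\|.$$
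Summing over $i$, we obtain $s_{k+1}\le s_k+\delta_k\rho_k$.

Let $L=\lceil1/(2\eta_n)\rceil\le\lceil n/2\rceil$. The indices $n-L+1,\dots,n$ all exceed $n/2$. By Lemma 3.1, the sum of $\rho_j^2$ over these indices is at most $\kappa^2R_n^2$. So one of them, say $k$, satisfies $s_k\le\kappa R_nL^{-1/2}$. By the Cauchy–Schwarz inequality,
$$s_n\le s_k+\sum_{j=k}^{n-1}\delta_j\rho_j\le\kappa R_n\big(L^{-1/2}+\eta_n\sqrt{L-1}\big)\le3\kappa R_n\eta_n^{1/2}.$$
Finally, Lemma 3.1 gives $\varphi_n\le Rs_n$, $r_n^2\le8\kappa^2Rs_n$, and the weak convergence. □

**Corollary 3.3.** *In Theorem 3.2, suppose that $\delta_n=O(n^{-\theta})$ with $0<\theta\le1$. Then*
$$s_n=o(n^{-\theta/2}),\qquad f(w_n)-\min f=o(\lambda_n^{-1}n^{-\theta/2}),\qquad r_n=o(n^{-\theta/4}).$$

We next allow the parameters to vary arbitrarily. The key is a geometric lemma. Its hypothesis resembles the definition of a self-contracted curve [7], but here it is the distances to *earlier* points that nearly decrease.

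**Lemma 3.4.** *There is an absolute integer $c_0\ge3$ with the following property. Let $N=c_0d$ and $\tau>0$, and let $q_1,\dots,q_N\in\mathbb R^d$ satisfy*
$$\|q_k-q_i\|\le\|q_j-q_i\|+\tau\qquad(i<j<k).\tag{3.3}$$
*Then $\|q_{k+1}-q_k\|\le N\tau$ for some $k<N$.*

*Proof.* Let $N\ge3$ be arbitrary. Suppose that (3.3) holds and that $\sigma_k:=\|q_{k+1}-q_k\|>N\tau$ for all $k<N$. It suffices to show that $N-1=O(d)$. All implied constants in this proof are absolute.

Translate so that $q_N=0$, and put $D_{ik}=\|q_k-q_i\|^2$. For $k>i$, (3.3) gives $\|q_k-q_i\|\le\sigma_i+\tau\le\frac32\sigma_i$. Consequently
$$\|q_i\|\le2\sigma_i,\qquad \sigma_k\le3\sigma_i\quad(i<k<N),\qquad D_{ik}-D_{ij}\le3\tau\sigma_i\quad(i<j<k).\tag{3.4}$$
Put $\mu_{ik}=D_{ik}-D_{i,k+1}$. We claim that, for every $i<N$,
$$\sum_{k=i+1}^{N-1}\Big(\frac{\mu_{ik}}{\sigma_i\sigma_k}\Big)^2=O(1).\tag{3.5}$$

Fix $i$ and let $I_t=\{k:\ i<k<N,\ 2^t\le\sigma_k<2^{t+1}\}$. Below, $s$ and $t$ range over the integers whose class is nonempty; there are fewer than $N$ of them. Put $k_t=\min I_t$ and $y_t=2^{-t}q_{k_t}$. By (3.4),
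$$N\tau/2<2^t\le3\sigma_i,\qquad\|y_t\|\le4.\tag{3.6}$$
If $k_s<k_t$, then (3.4) gives $t\le s+2$ and
$$2\langle q_{k_s},q_{k_t}\rangle=\|q_{k_t}\|^2+D_{k_sN}-D_{k_sk_t}\le16\cdot4^t+6\tau2^s.$$
Hence $\langle y_s,y_t\rangle\le128\cdot2^{-|s-t|}+6/N$ for all $s,t$. The symmetric matrix of these upper bounds has row sums $O(1)$. Therefore
$$\Big\|\sum_t\beta_ty_t\Big\|^2\le O(1)\sum_t\beta_t^2\qquad\text{whenever all }\beta_t\ge0.$$
Choose $\beta_t=\max\{0,-\langle q_i,y_t\rangle/\sigma_i\}$. Then
$$\sum_t\beta_t^2=-\Big\langle \frac{q_i}{\sigma_i},\sum_t\beta_ty_t\Big\rangle\le2\Big\|\sum_t\beta_ty_t\Big\|,$$
and so $\sum_t\beta_t^2=O(1)$.

By (3.4), $|\mu_{ik}|\le\mu_{ik}+6\tau\sigma_i$. Summing over all $k$ with $k_t\le k<N$ gives
$$\sum_{k\in I_t}|\mu_{ik}|\le D_{ik_t}-D_{iN}+6N\tau\sigma_i=\|q_{k_t}\|^2-2\langle q_i,q_{k_t}\rangle+6N\tau\sigma_i.$$
Thus
$$\sum_{k\in I_t}\frac{|\mu_{ik}|}{\sigma_i\sigma_k}\le\frac{16\cdot2^t}{\sigma_i}+2\beta_t+\frac{6N\tau}{2^t}.$$
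By (3.6), the first and third terms have sums $O(1)$ over $t$. Squaring and summing over $t$ proves (3.5).

Now consider the unit vectors $v_k=(q_{k+1}-q_k)/\sigma_k$. For $k\ge i+2$,
$$2\sigma_i\sigma_k\langle v_i,v_k\rangle=\mu_{i+1,k}-\mu_{ik}.$$
Since $\sigma_{i+1}\le3\sigma_i$, (3.5) yields $\sum_{k>i}\langle v_i,v_k\rangle^2=O(1)$ for each $i$. The Gram matrix of the $v_k$ has trace $N-1$ and rank at most $d$. Therefore
$$\frac{(N-1)^2}{d}\le\sum_{i,k}\langle v_i,v_k\rangle^2=O(N-1),$$
as required. □

**Theorem 3.5.** *Let $\dim H=d<\infty$. Let $\{x_n\}$ be generated by (3.1) under (3.2) and rule* (F)*, with $p\in\mathcal E$, and suppose that $\lambda_n\le\Lambda$ for all $n$. Put $\gamma_d=2^{-c_0d-1}$. Then $\{x_n\}$ converges to a point of $\mathcal E$, and for every $n\ge1$,*
$$s_n+\max_i\mathcal H(\{w_n\},T_iw_n)\le AR\,n^{-\gamma_d},\qquad\varphi_n\le AR^2n^{-\gamma_d},$$
*where $A$ depends only on $d,m,a,b$ and $\Lambda/\lambda$. In particular, $r_n\le ARn^{-\gamma_d}$.*

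*Proof.* We may assume $R>0$. For $x\in C$, put
$$g(x)=\max\Big\{\sup_{\lambda\le\mu\le\Lambda}\|x-J_\mu x\|,\ \max_i\mathcal H(\{x\},T_ix)\Big\}.$$
This function is $2$-Lipschitz and its zero set is $\mathcal E$. For $q,z\in C$, $u\in T_iz$ and $\mu\in[\lambda,\Lambda]$, both $\|u-q\|$ and $\|J_\mu z-q\|$ are at most $\|z-q\|+g(q)$. Hence
$$\|x_{k+1}-q\|\le\|x_k-q\|+(m+1)g(q)\qquad(q\in C,\ k\ge1).\tag{3.7}$$

Rule (F) gives
$$\mathcal H(\{x_k\},T_ix_k)\le\|u_{i,k}-z_{i-1,k}\|+2\|x_k-z_{i-1,k}\|\le2\rho_k.$$
Together with (2.2), this shows that $g(x_k)\le2(\Lambda/\lambda)\rho_k$. Put $B=2(m+1)\kappa\Lambda/\lambda$. By Lemma 3.1(i), every set of $L$ indices contains an index $k$ with
$$(m+1)g(x_k)\le BR\,L^{-1/2}.\tag{3.8}$$

Let $N=c_0d$ and $\nu=\lfloor n^{\gamma_d}\rfloor$. If $\nu=1$, then $g(x_n)\le2\|x_n-p\|\le4Rn^{-\gamma_d}$. Suppose that $\nu\ge2$, and define
$$L_j=\nu^{\,2^{N+2-j}-2}\qquad(1\le j\le N).$$
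Then $L_j=(\nu L_{j+1})^2$, $L_N=\nu^2$ and $2L_1\le\nu^{2^{N+1}}\le n$. For each $j$, choose an index $t_j\in(n-2L_j,\,n-L_j]$ satisfying (3.8) with $L=L_j$, and put $q_j=x_{t_j}$. We have $t_1<\dots<t_N<n$.

For $i<j$ and $t_j\le t\le n$, inequalities (3.7) and (3.8) give
$$\|x_t-q_i\|\le\|q_j-q_i\|+2L_j\,BR\,L_i^{-1/2}\le\|q_j-q_i\|+\tau,\qquad\tau:=\frac{2BR}{\nu}.\tag{3.9}$$
Thus (3.3) holds, and Lemma 3.4 provides an index $i$ with $\|q_{i+1}-q_i\|\le N\tau$. Taking $j=i+1$ and $t=n$ in (3.9), we get $\|x_n-q_i\|\le(N+1)\tau$. Also $g(q_i)\le\tau$ by (3.8). Since $\nu\ge n^{\gamma_d}/2$, it follows that
$$g(x_n)\le(2N+3)\tau\le4(2N+3)BR\,n^{-\gamma_d}.$$

Now (3.7) with $q=x_n$ gives $s_n\le(m+1)g(x_n)$. Moreover, $g(w_n)\le3g(x_n)$ and $\varphi_n\le Rs_n$. This proves the estimates. Finally, $\{x_n\}$ has a cluster point, which lies in $\mathcal E$ because $g(x_n)\to0$. The distance from $x_n$ to that point is nonincreasing, so the whole sequence converges to it. □

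The rest of the paper proves lower bounds. In all the examples, $C=H$, the mappings are single-valued and linear, $p=0$ and $R=1$. In particular, (N) and (F) hold and $\mathcal F=\mathcal E$. The first example uses the shift, a standard test case for Mann iterations [6].

**Theorem 3.6.** *For every $m\ge1$, every parameter sequence satisfying (3.2) and every $n\ge2$, there is such an example in $\ell^2$ with*
$$r_n\ge\frac{n^{-1/4}}9,\qquad s_n\ge\varphi_n\ge\frac{a^2}{72}\,n^{-1/2}.$$

*Proof.* Index the coordinates by $j\ge0$. Let $(T_mx)(j)=x(j+1)$, let $T_i=I$ for $i<m$, and let $f(x)=x(0)^2/(2\lambda_n)$. Let $S_k$ be a sum of independent Bernoulli variables with means $\alpha_{m,1},\dots,\alpha_{m,k}$, with $S_0=0$. The set
$$Z=\{j\ge0:\ |j-1-\mathbb ES_{n-1}|\le\sqrt n+1\}$$
is nonempty and has at most $5\sqrt n$ elements. Put $\omega=|Z|^{-1/2}$ and $x_1=\omega\mathbf 1_Z$.

All coordinates of all iterates lie in $[0,\omega]$. The proximal steps change only coordinate $0$, so $x_k(1)=\mathbb E\,x_1(1+S_{k-1})$. By Chebyshev's inequality, $x_{n-1}(1)$ and $x_n(1)$ are both at least $3\omega/4$. Since $w_n(0)=x_n(0)/2\le\omega/2$, we obtain
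$$r_n\ge w_n(1)-w_n(0)\ge\omega/4.$$
Also $x_n(0)\ge a\,x_{n-1}(1)\ge3a\omega/4$, and $\varphi_n=x_n(0)^2/8$. The stated bounds follow from $\omega^2\ge(5\sqrt n)^{-1}$ and Lemma 3.1(ii). □

The next two examples carry the iterate along a chain of orthonormal vectors with little loss of norm, an idea familiar from [10, 12]. Here the parameters steer three rotations whose first-order effects otherwise cancel, and the motion accelerates along the chain.

**Lemma 3.7.** *Let $K_1,K_2$ be skew-adjoint operators on a real Hilbert space, with $K_1$ bounded, and put $K_3=-K_1-K_2$. Let $\mathcal D\subset\operatorname{dom}K_2$ be a subspace invariant under $K_1$ and $K_2$. Given $\iota\in\{1,2\}$ and $h\in[0,\frac14]$, put $\alpha_\iota=\frac12+h$, and $\alpha_i=\frac12$ for the other two indices. Let $U_i=(1-\alpha_i)I+\alpha_ie^{K_i}$. Then, for $\xi\in\mathcal D$,*
$$\|U_3U_2U_1\xi-e^{hK_\iota}\xi\|\le9Q(\xi),\qquad Q(\xi):=\max_{i,j\in\{1,2\}}\|K_iK_j\xi\|.$$

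*Proof.* Each $K_i$ generates a group of linear isometries. Hence $\|U_i\|\le1$, and for $y\in\mathcal D$,
$$\|U_iy-y\|\le\|K_iy\|,\qquad\|U_iy-y-\alpha_iK_iy\|\le\tfrac12\|K_i^2y\|.$$
Put $\xi_i=\xi+\sum_{j\le i}\alpha_jK_j\xi$ for $0\le i\le3$. Then
$$\|U_i\xi_{i-1}-\xi_i\|\le\tfrac12\|K_i^2\xi\|+\sum_{j<i}\|K_iK_j\xi\|.$$
These three errors add up to at most $8Q(\xi)$. Finally, $\xi_3=\xi+hK_\iota\xi$ lies within $Q(\xi)/2$ of $e^{hK_\iota}\xi$. □

Both examples use the following construction. Let $e_0,e_1,\dots$ be orthonormal, and let $L_1\le L_2\le\cdots$ be positive even integers. Put $\theta_k=4\pi/L_k$. Define $G_k$ by $G_ke_k=e_{k-1}$, $G_ke_{k-1}=-e_k$, and $G_k=0$ on $\{e_{k-1},e_k\}^\perp$. Set
$$K_1=\sum_{k\text{ odd}}\theta_kG_k,\qquad K_2=\sum_{k\text{ even}}\theta_kG_k.\tag{3.10}$$

*Stage $k$* consists of $L_k$ steps with the parameters of Lemma 3.7. It uses $\iota=1$ for odd $k$ and $\iota=2$ for even $k$, and $h$ takes the successive values
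$$h=\frac{\min\{j,L_k-j\}}{2L_k},\qquad j=0,\dots,L_k-1.$$
These values sum to $L_k/8$. So during stage $k$, the *model orbit* $\zeta_{t+1}=e^{hK_\iota}\zeta_t$ turns from $e_k$ to $e_{k-1}$ within the plane of these two vectors.

For $l\ge1$, each of $K_1,K_2$ maps $\operatorname{span}\{e_j:j\ge l\}$ into $\operatorname{span}\{e_j:j\ge l-1\}$ with norm at most $\theta_l$. Hence
$$Q(\zeta_t)\le\theta_{k-2}^2\qquad\text{during stage }k\ge3.\tag{3.11}$$

**Theorem 3.8.** *There is an absolute constant $c>0$ with the following property. For every $n\ge1$ and $\delta\in(0,1]$, there is an example with three linear isometries and a continuous convex quadratic function, whose parameters satisfy $\lambda_k=1$, $\alpha_{i,k}\in[\frac12,\frac34]$ and $\delta_k\le\delta$ for all $k$, and for which*
$$r_n\ge c\,\delta^{1/4},\qquad s_n\ge\varphi_n\ge c\,\delta^{1/2}.$$

*Proof.* Let $M\ge1$ be an absolute constant, to be fixed below. Let $L$ be the least even integer with $L\ge\max\{256M^2,1/\delta\}$. Put $\ell=M\sqrt L\le L/16$ and $L_k=2^kL$.

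Let $X=\ell^2\oplus L^2(\mathbb R)$, and let $e_1,e_2,\dots$ be the standard basis of $\ell^2$. Fix a smooth function $\psi_0$ of norm one supported in $[-1,0]$, and put
$$e_0=\psi=\ell^{-1/2}\psi_0(\cdot/\ell)\in L^2(\mathbb R).$$
Define $K_1,K_2$ by (3.10), with one change: on the summand $L^2(\mathbb R)$, where it was zero, $K_2$ now acts as $-d/ds$. Thus $e^{\tau K_2}\psi=\psi(\cdot-\tau)$. Lemma 3.7 applies with $\mathcal D=\operatorname{span}\{e_k:k\ge1\}\oplus C_c^\infty(\mathbb R)$, and (3.11) remains valid.

Add a *stage* $0$ of $L$ steps, with $\iota=2$ and $h=j/(4L)$ for $j=0,\dots,L-1$. Place the stages $\dots,2,1,0$ consecutively on the integers $t<n$, so that stage $0$ ends at $t=n-1$. Keep the parameters constant from then on. Each parameter changes by at most $1/(4L)\le\delta$ per step. The model orbit is defined for all integers $t\le n$, and it ends at $\zeta_n=\psi(\cdot-\tau_*)$ for some $\tau_*>0$.

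Stages $2,1,0$ contain $7L$ steps in total. During them, the $L^2$ component of $\zeta_t$ is a multiple of a translate of $\psi$. We have $\|\psi'\|=O(\ell^{-1})$, $\|\psi''\|=O(\ell^{-2})$ and $\theta_1=O(\ell^{-1})$, so $Q(\zeta_t)=O(\ell^{-2})$ in these stages. Combining this with (3.11), we find
$$\sum_{t<n}Q(\zeta_t)=O\Big(\frac L{\ell^2}+\frac1L\Big)=O(M^{-2}),$$
with absolute implied constants. Fix $M$ so that $9\sum_{t<n}Q(\zeta_t)\le1/8$.

Let $P$ be the orthogonal projection of $X$ onto $Y=L^2([\tau_*-\ell,\infty))$. Then $P\zeta_n=\zeta_n$. In each of the last $L/2\ge8\ell$ steps of stage $0$, the model orbit is translated by at least $1/8$. Hence $\tau_*\ge\ell$, and $P\zeta_t\ne0$ for at most $8\ell$ indices $t<n$.

Put $\varepsilon=1/(32\ell)$. On $H=X\oplus Y$, define
$$T_i(\xi,y)=(e^{K_i}\xi,-y),\qquad f(\xi,y)=\tfrac12\|y-\sqrt\varepsilon P\xi\|^2,\qquad x_1=(\zeta_1,0).$$
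The optimality conditions for the proximal step give
$$J_1(\xi,0)=\Big(\xi-\frac{\varepsilon P\xi}{2+\varepsilon},\ \frac{\sqrt\varepsilon P\xi}{2+\varepsilon}\Big),\qquad f\big(J_1(\xi,0)\big)=\frac{\varepsilon\|P\xi\|^2}{2(2+\varepsilon)^2}.$$
Because $\alpha_{3,t}=1/2$, the last substep of each iteration annihilates the second component. So $x_t=(\xi_t,0)$ for all $t$. By Lemma 3.7 and nonexpansiveness,
$$\|\xi_{t+1}-\zeta_{t+1}\|\le\|\xi_t-\zeta_t\|+\tfrac\varepsilon2\|P\zeta_t\|+9Q(\zeta_t)\qquad(1\le t<n).$$
Therefore $\|\xi_n-\zeta_n\|\le4\ell\varepsilon+1/8=1/4$, and so $\|P\xi_n\|\ge3/4$.

Each $T_i$ reverses the sign of the second component of $w_n$. It follows that
$$r_n\ge\frac{2\sqrt\varepsilon\,\|P\xi_n\|}{2+\varepsilon}\ge\frac{\sqrt\varepsilon}2,\qquad s_n\ge\varphi_n\ge\frac\varepsilon{32}.$$
Since $L=O(1/\delta)$, the number $\varepsilon$ is at least an absolute constant times $\delta^{1/2}$. □

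**Theorem 3.9.** *Let $d\ge2$ and $\beta=2^{\lfloor d/2\rfloor-1}$. For infinitely many $n$, there is an example in $\mathbb R^d$ with three orthogonal matrices, $f=0$, $\lambda_k=1$ and $\alpha_{i,k}\in[\frac12,\frac34]$, for which*
$$r_n\ge\frac{n^{-1/\beta}}{750\,d}.$$

*Proof.* Let $e_0,\dots,e_{d-1}$ be an orthonormal basis. Put $M=3000d$, let $\ell$ be any positive integer, and set
$$L_k=M\ell^{\,2^{\lfloor(k-1)/2\rfloor}}\qquad(1\le k\le d-1).$$
Define $K_1,K_2$ by (3.10), and put $T_i=e^{K_i}$. Start from $x_1=\zeta_1=e_{d-1}$ and run the stages $d-1,\dots,1$. Let $n=1+\sum_kL_k$. Then $n\ge\ell^\beta$ and $\zeta_n=e_0$.

For $k\ge3$ we have $L_k\theta_{k-2}^2=16\pi^2/M$. In stages $k\le2$ we have $Q(\zeta_t)\le\theta_1^2$ and $L_k\theta_1^2\le16\pi^2/M$. By Lemma 3.7 and (3.11),
$$\|x_n-e_0\|\le\frac{144\pi^2d}{M}<\frac12.$$
Thus the component of $w_n=x_n$ in $\operatorname{span}\{e_0,e_1\}$ has norm at least $1/2$. The matrix $T_1$ rotates this plane through the angle $\theta_1$ and preserves its orthogonal complement. Hence
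$$r_n\ge\sin\frac{\theta_1}2\ge\frac{\theta_1}\pi=\frac4{M\ell}\ge\frac{n^{-1/\beta}}{750\,d}.$$
Letting $\ell\to\infty$ gives infinitely many $n$. □

**Corollary 3.10.** *Fix $m=3$, $a=\frac12$, $b=\frac34$ and $\lambda_k=1$. Consider all instances of (3.1) satisfying (3.2), with $p\in\mathcal E$ and $R\le1$.*

(i) *Let $n\ge2$ and $0\le\delta\le1$. Over all Hilbert spaces, under rule* (N) *and with $\delta_k\le\delta$ for all $k$,*
$$\sup r_n\asymp\Big(\delta+\frac1n\Big)^{1/4},\qquad\sup s_n\asymp\sup\varphi_n\asymp\Big(\delta+\frac1n\Big)^{1/2},$$
*with absolute constants.*

(ii) *In $\mathbb R^d$ with $d\ge2$, under rule* (F)*, let $\gamma^*(d)$ be the supremum of all $\gamma$ such that $\sup r_n=O(n^{-\gamma})$. Then*
$$2^{-c_0d-1}\le\gamma^*(d)\le2^{1-\lfloor d/2\rfloor}.$$

*Proof.* Part (i) follows from Theorem 3.2, Theorem 3.6 with constant parameters, and Theorem 3.8. Part (ii) follows from Theorems 3.5 and 3.9. □

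Thus $\log(1/\gamma^*(d))$ has exact order $d$ as $d\to\infty$. We have not determined the constant of proportionality.
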